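# Minimax Estimation of Covariate Effects in Networks with Mismatched Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the covariate-assisted latent space model, most nodes sit at a sparse linear function of their covariates, while a fraction $\epsilon$ of mismatched nodes may sit anywhere in a bounded region. Existing theory concerns the positions of the observed nodes. We ask how accurately the covariate effects themselves can be estimated, as link prediction for new nodes requires. For $n$ nodes with expected degrees of order $D$, the minimax error is the usual sparse rate plus a mismatch term. For binary covariates and a small fixed $\epsilon$, this term has order $\epsilon/\sqrt{D\log n}$ when $D\gtrsim\log n$, order $\epsilon/\log n$ up to a $\log\log n$ factor when $D\asymp1$, and order $\epsilon$ when $D$ decays polynomially. Consequently, consistent estimation under a small fixed fraction of mismatch is possible if and only if $D\ge n^{-o(1)}$. This includes networks in which almost every node is isolated. The upper bound covers general designs and does not require the number of mismatched nodes to be known.

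## 1 Introduction

Networks are often recorded together with many attributes of their nodes. In a latent space model (Hoff et al., 2002), these attributes can sharpen the estimated positions of the nodes. This has motivated covariate-assisted spectral clustering (Binkiewicz et al., 2017) and joint models for links and attributes (Zhang et al., 2022; Crenshaw et al., 2026). The attributes are also the only information about a node that has no links yet. Predicting its links requires the map from attributes to positions.

Zhao and Niu (2025) introduced a model in which this map is sparse and linear but fails for some nodes:
$$
Y_{ij}\sim\mathrm{Bernoulli}\{\sigma(\beta+x_i'x_j)\},\qquad \|B\|_{2,0}\le s_b,\qquad \|X-ZB\|_{2,0}\le s_x. \tag{1}
$$
Here $\sigma$ is the logistic function and $Z$ is the $n\times p$ covariate matrix. They treat $B$ as a nuisance and study recovery of the log-odds of the observed pairs. Write $\epsilon=s_x/n$ and $D\asymp ne^\beta$. Read on the matched nodes, their bound corresponds to an error of order
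$$
\sqrt{\frac{s_b\log(np)}{nD}}+\sqrt{\frac{\epsilon\log(np)}{D}}. \tag{2}
$$
For fixed $\epsilon$, this is informative only when the degrees grow faster than $\log n$. We ask how sparse the network can be if the target is $B$, and what the mismatched nodes cost.

Two lines of work bear on this question. The first lets an adversary rewire the edges of $\epsilon n$ nodes. Even for the density of an Erdős–Rényi graph, the relative error is then at least of order $\epsilon/\sqrt D$, and this holds when the adversary does not see the graph (Acharya et al., 2022; see also Chen et al., 2025). Consistency at bounded degree is therefore impossible in that model. Liu and Moitra (2022) and Hopkins et al. (2026) study robust community detection.

The second line concerns independent observations whose outliers have shifted means but the same noise. Building on Fourier methods that go back to Jin and Cai (2007), Kotekal and Gao (2025) showed that such outliers cost $\epsilon/\sqrt{\log(e+n\epsilon^2)}$ in Gaussian location estimation, for small $\epsilon$. This is the closest precedent for our rate at large degree. Diakonikolas et al. (2025, 2026b) and Kalavasis et al. (2026) treat multivariate means and other noise distributions. Diakonikolas et al. (2026a) study regression with contaminated responses.

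Model (1) presents two difficulties that these location models do not have: 1) a node may have only a few edges, so its data are not a shift of a known noise distribution; 2) the position of a node is measured only through its neighbors, who may be mismatched, so the data of matched nodes are also distorted.

On the theoretical side, we determine the minimax error up to constants when $D\gtrsim\log n$ and when $D$ decays polynomially, and up to $\log\log n$ when $1\lesssim D\lesssim\log n$. The bounds locate the threshold for consistency under a fixed fraction of mismatch at $D=n^{-o(1)}$. They also show that, for $D\ge1$, as many as $\sqrt{ns_b\log(np)}$ mismatched nodes leave the rate unchanged, whereas (2) deteriorates once $s_x$ exceeds $s_b$.

On the methodological side, our estimator does not try to identify the mismatched nodes. It gives each node a signed weight whose expectation is small when the node is displaced, and it weights every edge at both ends. For the lower bounds, we generate the network exactly from independent coin tosses made by its nodes, and we construct two models with different effects but identical small-tree frequencies.

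Section 2 defines the problem and Section 3 states the results. Section 4 constructs the estimator, and Section 5 describes what remains open. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{2,0}$ for the number of nonzero rows and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The transpose of $x$ is $x'$, the point mass at $x$ is $\delta_x$, and $\iota=\sqrt{-1}$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

## 2 Covariate Effects in the Latent Space Model

Fix the latent dimension $d$ and a constant $R\ge3\sqrt d$. Let $\mathbb B$ be the ball of radius $R$ in $\mathbb R^d$. The covariates $z_i\in\mathbb R^p$ are deterministic, and the edges $Y_{ij}$, $i<j$, are independent and follow (1). For $\theta=(\beta,B,X)$, write $f_i=B'z_i$, and call node $i$ *mismatched* if $x_i\ne f_i$. Given a nominal density $\rho\in(0,1]$, the parameter space is
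$$
\begin{aligned}
\Theta(s_b,s_x)=\{\theta:\ &|\beta-\log\rho|\le R,\quad x_i,f_i\in\mathbb B\ \text{ for all }i,\quad B'B\succeq R^{-2}I_d,\\
&\|B\|_{2,0}\le s_b,\quad \|X-ZB\|_{2,0}\le s_x\}.
\end{aligned}
$$
The mismatched nodes and their positions may depend on $Z$ in any way.

Since $B$ is determined only up to an orthogonal transformation, we estimate the block diagonal matrix
$$
\Omega=\mathrm{diag}(\beta,BB').
$$
With $\bar z_i=(1,z_i')'$, the actual and the covariate-implied connection probabilities are
$$
P_{ij}=\sigma(\beta+x_i'x_j),\qquad \bar P_{ij}=\sigma(\bar z_i'\Omega\bar z_j).
$$
For two new matched nodes with independent, centered, isotropic covariates, $\|\hat\Omega-\Omega\|_F$ is the root mean squared error of the predicted log-odds. We study the minimax error
$$
\mathcal R_n=\inf\Big\{r:\ \inf_{\hat\Omega}\sup_{\theta\in\Theta(s_b,s_x)}\mathbb P_\theta(\|\hat\Omega-\Omega\|_F>r)\le\tfrac14\Big\}.
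$$

## 3 Theoretical Results

Theorem 3.1 gives the upper bound, Theorems 3.2 and 3.3 give lower bounds, and Corollary 3.4 combines them. All of $p,s_b,s_x,\rho$ may depend on $n$. Put
$$
D=n\rho,\quad m=n^2\rho,\quad n_*=\min(n,m),\quad H=s_b\log(np),\quad L=\log\Big(e+\frac{n_*\epsilon^2}{H}\Big).
$$
Thus $m$ is the order of the expected number of edges.

**Assumption 1 (Restricted design).** There are a constant $K$ and a known partition of the nodes into blocks $V_1,\dots,V_4$ such that, for each block $V$ and each $u\in\mathbb R^{p+1}$ with at most $2s_b+1$ nonzero entries,
$$
\frac1n\sum_{i\in V}|\bar z_i'u|\ge\frac{\|u\|}{K},\qquad \frac1n\sum_{i\in V}(\bar z_i'u)^2\le K\|u\|^2 .
$$

**Assumption 2 (Sample size).** $H=o(n_*)$.

**Assumption 3 (High-dimensional binary covariates).** The entries of $Z$ are $\pm1$, $s_b>d$, and $\log(p/s_b)\gtrsim\log(np)$.

Assumption 1 is a restricted eigenvalue condition. Its $\ell_1$ form prevents a few nodes from carrying all the information about a coefficient. Under Assumption 2, it holds with high probability for independent uniform signs. Assumption 3 is used only for the lower bounds.

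For $\ell\ge1$, define the *resolution*
$$
k_\ell=\begin{cases}\sqrt{D\ell},& D\ge\ell,\\[2pt] \max\{1,\ \ell/\log(e\ell/D)\},& D<\ell.\end{cases}
$$
Then $k_\ell$ is nondecreasing, $k_\ell/\ell$ is nonincreasing, and $k_1=\sqrt{m/n_*}$.

**Theorem 3.1 (Upper bound).** *Suppose Assumptions 1 and 2 hold. There are constants $\epsilon_0,C>0$, depending only on $(d,R,K)$, and an estimator $\hat\Omega$ that does not depend on $s_x$, with the following property. For all large $n$, all $s_x\le\epsilon_0n$ and all $\theta\in\Theta(s_b,s_x)$, with probability at least $1-e^{-H}$,*
$$
\|\hat\Omega-\Omega\|_F\le C\Big(\sqrt{\frac Hm}+\frac{\epsilon}{k_L}\Big).
$$

If $n_*\epsilon^2\lesssim H$, the first term dominates and mismatch does not affect the rate. If $\epsilon$ and $D$ are constants and $L\asymp\log n$, the second term is of order $\log\log n/\log n$. In that setting a positive fraction of the mismatched nodes are isolated, and the bound (2) diverges.

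**Theorem 3.2 (Lower bound at every density).** *Under Assumptions 1–3, for all $s_x\le n$,*
$$
\mathcal R_n\gtrsim\min\Big\{\sqrt{\frac Hm}+\frac{\epsilon}{\sqrt{L(D+L)}},\ \frac1{\sqrt{\log n}}\Big\}.
$$

The second entry of the minimum only keeps the positions bounded in our construction. For very sparse networks, a different construction removes the logarithmic factor.

**Theorem 3.3 (Lower bound at vanishing degree).** *Suppose Assumption 3 holds and $D\le n^{-\nu}$ for a fixed $\nu>0$. There is $c_\nu>0$, depending only on $(\nu,d,R)$, such that $\mathcal R_n\ge c_\nu\epsilon$ for all large $n$ and all $s_x\le n$.*

**Corollary 3.4 (Minimax rates and the consistency threshold).** *Suppose Assumptions 1–3 hold, $s_x\le\epsilon_0n$, and $H\le n^{1-\nu}$ for a fixed $\nu>0$.*

1. *If $D\gtrsim L$, and in particular if $D\gtrsim\log n$, then*
$$\mathcal R_n\asymp\sqrt{H/m}+\epsilon/\sqrt{DL}.$$
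2. *If $1\lesssim D\le L$, then*
$$\sqrt{H/m}+\epsilon/L\ \lesssim\ \mathcal R_n\ \lesssim\ \sqrt{H/m}+\epsilon\log(eL/D)/L.$$
3. *If $H\log n/n\le D\le n^{-\nu}$, then*
$$\mathcal R_n\asymp\sqrt{H/m}+\epsilon.$$
4. *If $\epsilon$ is bounded away from zero, then $\mathcal R_n\to0$ if and only if $\liminf_n\log D/\log n\ge0$.*

Without mismatch, consistency needs only $D\gg H/n$. Any small fixed fraction of mismatch moves this requirement to $D\ge n^{-o(1)}$.

The threshold has a simple meaning. For fixed $j$, the expected number of nodes with at least $j$ neighbors is of order $n\min(1,D)^j$. The condition in part 4 says that this number diverges for every $j$. For example, $D=1/\log n$ suffices, although almost all nodes are then isolated.

## 4 Construction of the Estimator

The estimator uses three independent sets of edges. Edges within $V_0=V_3\cup V_4$ give a pilot fit. Edges from $V_1\cup V_2$ to $V_0$ give node weights. Edges between $V_1$ and $V_2$ are used to compare candidate effects.

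The tuning constants depend only on $(d,R,K)$. They are chosen in the following order: $C_0,C_1,C_2$ and an integer $\ell_0$ large, then $\gamma$ small, then $\epsilon_0$ much smaller than $\gamma$, and finally $C_*$ large.

### 4.1 Pilot fit and candidates

Let $\bar\Theta=\Theta(s_b,\epsilon_0n)$ and $\zeta=\min(D^{-1/2},\epsilon_0^{1/2})$. Take a maximal subset of $\bar\Theta$ whose vectors $(P_{ij})_{i<j\in V_0}$ are more than $r_0=C_0\rho n\zeta$ apart. Let $\theta^0$ be the member whose vector is closest to $(Y_{ij})_{i<j\in V_0}$. Put $g_j=x_j^0$ and
$$
\Theta_0=\Big\{\theta\in\bar\Theta:\ |\beta-\beta^0|+\Big(\frac1n\sum_{j\in V_0}\|x_j-g_j\|^2\Big)^{1/2}\le C_1\zeta\Big\}.
$$
The *profile* of a position $x$ is its expected weighted degree into $V_3$,
$$
M_\theta(x)=\frac1D\sum_{j\in V_3}\sigma(\beta+x'x_j)g_j .
$$
This function records the distortion caused by mismatched neighbors.

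Fix an integer level $\ell$ with $\ell_0\le\ell\le\ell_1:=\lfloor\log(n_*/H)/(2C_*)\rfloor$, and set
$$
k=k_\ell,\qquad h=\sqrt{\ell/D},\qquad\Lambda=e^{C_2\ell},\qquad\tau_\ell=e^{C_*\ell}\sqrt{H/m}.
$$
Partition $\Theta_0$ into as few cells as possible so that, within a cell, $\beta$, $\Omega$ and each $f_i$ vary by at most $n^{-2}$, and each $M_\theta(f_i)$ varies by at most $\gamma/k$. Choose a *candidate* $\theta^a$ in cell $a$, and write $\mu_i^a=M_{\theta^a}(f_i^a)$.

### 4.2 Weights and tests

For $i\in V_1\cup V_2$ and $j\in V_0$, let $q_{ij}=\sigma(\beta^a+f_i^{a\prime}x_j^a)$. Let $\omega$ be uniform on $[-k,k]^d$, put $\phi_j=\omega'g_j/D$, and define
$$
\tilde w_i^a=\mathrm{Re}\ \mathbb E_\omega\prod_{j\in V_3}\frac{1+\iota Y_{ij}\phi_j}{1+\iota q_{ij}\phi_j},
\qquad
w_i^a=\tilde w_i^a\,\mathbf 1\{|\tilde w_i^a|\le\Lambda\}\,I_i^a. \tag{3}
$$
Here $I_i^a=\mathbf 1\{\|D^{-1}\sum_{j\in V_4}(Y_{ij}-q_{ij})g_j\|\le h\}$ if $D\ge\ell$, and $I_i^a=1$ otherwise. If $k=1$, we replace (3) by $w_i^a=1$.

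Lemma A.3 shows that $\mathbb Ew_i^a$ is a bump of width $1/k$ in the discrepancy $M_\theta(x_i)-\mu_i^a$. This is finer than a single node can be located, so individual weights are noisy and only their averages are useful. The construction adapts Fourier deconvolution to edge counts, and its signed products resemble the estimator of Good and Toulmin (1956).

For $a<b$, let $J=\{i\in V_1\cup V_2:\|\mu_i^a-\mu_i^b\|>1/k\}$, with $J=\emptyset$ if $k=1$. Define
$$
T_{ab}=\begin{cases}
\displaystyle\sum_{i\in J}(w_i^a-w_i^b),&|J|>\gamma n,\\[10pt]
\displaystyle\sum_{i\in V_1\setminus J}\ \sum_{j\in V_2\setminus J}w_i^aw_j^a\,\mathrm{sign}(\bar P_{ij}^a-\bar P_{ij}^b)\Big(Y_{ij}-\frac{\bar P_{ij}^a+\bar P_{ij}^b}2\Big),&|J|\le\gamma n,
\end{cases} \tag{4}
$$
and put $T_{ba}=-T_{ab}$ and $T_{aa}=0$. The first statistic separates candidates whose profiles disagree. When the profiles agree, one set of weights is valid for both candidates, and the second statistic applies. We combine the tests by the tournament of Birgé (2006) and select the level by the rule of Lepski (1991).

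> **Algorithm 1.**
> 1. Compute the pilot $\theta^0$.
> 2. At each level $\ell$, compute the weights (3) and the tests (4).
> 3. Let $\hat\Omega_\ell=\Omega^{\hat a}$, where $\hat a$ minimizes $r(a)=\max\{\|\Omega^a-\Omega^b\|_F:T_{ab}\le0\}$.
> 4. Return $\hat\Omega_{\hat\ell}$, where $\hat\ell$ is the smallest level such that $\|\hat\Omega_{\hat\ell}-\hat\Omega_\ell\|_F\le4\tau_\ell$ for all levels $\ell\ge\hat\ell$.

## 5 Discussions

Several questions remain. For $n^{-o(1)}\le D\ll L$, our bounds on the mismatch term differ by a factor of up to $\log(eL/D)$, and we do not know the exact order. Theorem 3.3 uses the fact that the matched positions can take finitely many values, so continuous covariates might permit consistency at smaller degrees.

Algorithm 1 establishes what is statistically possible but does not run in polynomial time. It takes $d$, $s_b$ and the order of the edge density as inputs, and we have not optimized $\epsilon_0$. It is also open whether the horseshoe posterior of Zhao and Niu (2025) attains these rates for $\Omega$.

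## A Appendix

Throughout, $n$ is large. The constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $(d,R,K)$ and, in the lower bounds, on the constant in Assumption 3. At all real arguments that occur, $\sigma$ and its first derivative are of order $\rho$, and its second derivative is $O(\rho)$. The lemmas are in Section A.5.

### A.1 Proof of Theorem 3.1

**Reduction to pairs of candidates.** Condition on the edges within $V_0$, and suppose that the event of Lemma A.2 holds. An orthogonal transformation changes neither $\Omega$ nor the law of $Y$, so we may assume $\theta\in\Theta_0$. Let $S$ be the set of mismatched nodes, and fix a level $\ell$. The weights of different nodes are independent of each other and of the edges between $V_1$ and $V_2$.

The functions $\mathbb B\to\mathbb R^d$ whose supremum norm and Lipschitz constant are at most $A$ have uniform $\eta$-entropy at most $C(1+A/\eta)^d$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Apply this to $M_\theta-M_{\theta^0}$, using Lemma A.2, and intersect with the classes of Lemma A.1(i). The number of cells is then at most
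$$
\exp\{CH+C(1+\zeta k/\gamma)^d\}.
$$
Since $\zeta k\le\zeta k_1\ell\le\ell$, some $t=C(\gamma)H\ell^d$ exceeds the logarithm of this number by at least $2H\ell$. Choose $C_*\ge1$ so that $\Lambda^2\sqrt{\ell t/H}\le\gamma^2e^{C_*\ell}$ for all $\ell\ge1$. For $\ell\le\ell_1$, this gives
$$
\Lambda^2\sqrt{\ell t/n_*}\le\gamma^2,\qquad\Lambda^2\sqrt{\ell t/m}\le\gamma^2\tau_\ell. \tag{A.1}
$$

Let $a$ be the cell containing $\theta$, let $b$ be another cell, and put $\Delta=\|\Omega^a-\Omega^b\|_F$. We show that, for a constant $C_3$,
$$
\Delta>\tau_\ell/2+C_3\epsilon/k\quad\Longrightarrow\quad\mathbb P(T_{ab}\le0)\le Ce^{-t}. \tag{A.2}
$$

**Profiles that disagree.** Suppose $|J|>\gamma n$. For $i\in J\setminus S$, the profile $M_\theta(x_i)$ is within $\gamma/k$ of $\mu_i^a$ and at least $1/(2k)$ from $\mu_i^b$. Lemma A.3(b) gives $\mathbb E(w_i^a-w_i^b)\ge c_\kappa/2$. For $i\in S$, this expectation is at least $-4$. Hence $\mathbb ET_{ab}\ge c\gamma n$, because $\epsilon_0$ is much smaller than $\gamma$. By Hoeffding's inequality and (A.1), the deviation is at most $C\Lambda\sqrt{nt}\le C\gamma^2n$ with probability at least $1-2e^{-t}$. This proves (A.2) in this case.

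**Profiles that agree.** Suppose $|J|\le\gamma n$. Let $w_i$ be the weights of the candidate with the smaller index, and let $u_i$ be the distance from $M_\theta(x_i)$ to that candidate's $\mu_i$. For $i\notin J$, Lemmas A.2 and A.3 give
$$
\|x_i-f_i\|\le C(u_i+1/k),\qquad\text{and}\qquad\mathbb Ew_i\ge1/2\ \text{ if }i\notin S. \tag{A.3}
$$
Indeed, if $k>1$, then $M_\theta(f_i)$ is within $(1+\gamma)/k$ of both $\mu_i^a$ and $\mu_i^b$. If $k=1$, both statements are immediate.

With $A_{ij}=\mathrm{sign}(\bar P_{ij}^a-\bar P_{ij}^b)$ and sums as in (4), write $T_{ab}=T_1+T_2+T_3$, where
$$
T_1=\tfrac12\sum w_iw_j|\bar P_{ij}^a-\bar P_{ij}^b|,\quad
T_2=\sum w_iw_jA_{ij}(P_{ij}-\bar P_{ij}^a),\quad
T_3=\sum w_iw_jA_{ij}(Y_{ij}-P_{ij}).
$$
Each deviation bound below fails with probability at most $Ce^{-t}$.

At most $2\gamma n^2$ pairs meet $J\cup S$. By Lemma A.1(iii) and Cauchy–Schwarz, they contribute at most $C\sqrt\gamma\,m\Delta$ to $\sum_{V_1\times V_2}|\bar P_{ij}^a-\bar P_{ij}^b|$. Using (A.3) and $|\mathbb Ew_i|\le2$, we get $\mathbb ET_1\ge(c-C\sqrt\gamma)m\Delta$. Lemma A.4 bounds the deviation by $C\Lambda^2\sqrt{nt}\,\rho n\Delta\le C\gamma^2m\Delta$. Thus $T_1\ge cm\Delta$.

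For $T_2$, let $v_i=\|x_i-f_i\|+n^{-2}$. Then
$$
A_{ij}(P_{ij}-\bar P_{ij}^a)=\rho(v_i+v_j)U_{ij}
$$
with deterministic $|U_{ij}|\le C$. Since $x_i=f_i$ outside $S$, (A.3) and Lemma A.3(a) yield
$$
\sum_{i\notin J}v_i|\mathbb Ew_i|\le C(n\epsilon/k+1/n),\qquad\max_{i\notin J}\|v_iw_i\|_{\psi_2}\le C\Lambda h,
$$
where we used $1/k\le h$. Applying Lemma A.4 to the two parts of $T_2$ gives
$$
|T_2|\le Cm\big(\epsilon/k+\Lambda^2\sqrt{\ell t/m}\big).
$$

Given the weights, Bernstein's inequality gives $|T_3|\le C\Lambda^2(\sqrt{mt}+t)$, and $t\le m$ by (A.1). Altogether,
$$
T_{ab}\ge m(c\Delta-C\epsilon/k-C\gamma^2\tau_\ell),
$$
which proves (A.2).

**Aggregating the tests.** Take a union bound over $b$ and $\ell$, and include the failure probability of the pilot. With probability at least $1-e^{-H}$, we have $r(a)\le\tau_\ell/2+C_3\epsilon/k_\ell$ at every level. Since $T_{a\hat a}\le0$ or $T_{\hat aa}\le0$, we have $\|\Omega^{\hat a}-\Omega^a\|_F\le\max\{r(a),r(\hat a)\}=r(a)$. Therefore
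$$
\|\hat\Omega_\ell-\Omega\|_F\le\tau_\ell+C_3\epsilon/k_\ell\qquad\text{at every level}.
$$

**Choosing the level.** From here on, constants may depend on all the tuning constants. Let $\ell^*$ be the first level with $C_3\epsilon/k_\ell\le\tau_\ell$, or $\ell_1$ if there is none. Then $\hat\ell\le\ell^*$, so the final error is at most
$$
5\tau_{\ell^*}+C_3\epsilon/k_{\ell^*}\lesssim\min_\ell(\tau_\ell+\epsilon/k_\ell).
$$
For $\ell>\ell^*$, the last comparison follows from the monotonicity of $\tau_\ell$. For $\ell<\ell^*$, it follows from $\tau_{\ell^*}=e^{C_*}\tau_{\ell^*-1}\lesssim\epsilon/k_\ell$.

Take $\ell=\max\{\ell_0,\lfloor L/(4C_*)\rfloor\}$, which is at most $\ell_1$ by Assumption 2. Then $k_\ell\gtrsim k_L$ and $\tau_\ell\lesssim e^{L/4}\sqrt{H/m}$. If $n_*\epsilon^2\le H$, then $L\le2$ and the theorem follows. Otherwise $\sqrt{H/m}\lesssim\epsilon e^{-L/2}/k_1$, so
$$
\tau_\ell\lesssim\epsilon e^{-L/4}/k_1\lesssim\epsilon/(Lk_1)\le\epsilon/k_L.\qquad\square
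$$

### A.2 Proof of Theorem 3.2

**A packing.** Let $\beta=\log\rho$, and let $B_0$ consist of $I_d$ followed by zero rows. Put $s=s_b-d$. By the Varshamov–Gilbert bound, there are at least $e^{cH}$ subsets of $\{d+1,\dots,p\}$ of size $s$ whose pairwise intersections have size at most $s/2$.

On each subset choose a vector $u\in\mathbb R^p$ with nonzero entries $\pm s^{-1/2}$ such that $\max_i|u'z_i|\le\sqrt{2\log(4n)}$. Random signs have this property with positive probability, by Hoeffding's inequality. Distinct vectors are at distance at least $1$.

Let $e_1$ be the first coordinate vector of $\mathbb R^d$, and set $B_u=B_0+\Delta ue_1'$ with $\Delta\le c/\sqrt{\log n}$. These matrices satisfy the constraints on $B$, and the corresponding $\Omega_u$ are $\Delta$-separated.

**The sampling term.** Take $X=ZB_u$. The Kullback–Leibler divergence from this law to the law with $X=ZB_0$ is at most
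$$
C\rho n\Delta^2\sum_i(u'z_i)^2\le Cm\Delta^2.
$$
Fano's inequality gives $\mathcal R_n\gtrsim\min\{\sqrt{H/m},(\log n)^{-1/2}\}$.

**Priors with few mismatches.** Assume $\epsilon>0$, and let $r$ and $C_4$ be as in Lemma A.5. For a large constant $C_5$, put
$$
\alpha=\frac\epsilon{100},\qquad N=\lceil C_5L\rceil,\qquad h^2=\min\Big\{\frac14,\frac N{4C_4D}\Big\},\qquad k=\frac Nh\asymp\sqrt{L(D+L)}.
$$
Take $\Delta=c\min\{\alpha/k,(\log n)^{-1/2}\}$ and $t_i=\Delta u'z_i/r$.

Under hypothesis $u$, draw $\xi_i\sim G_{t_i}$ independently, with $G_t$ from Lemma A.6, and set $x_i=B_0'z_i+r\xi_ie_1$. Node $i$ is matched with respect to $B_u$ exactly when $\xi_i=t_i$. For small $c$, Assumption 1 bounds the expected number of mismatched nodes by
$$
\sum_i(2\alpha+2k^2t_i^2/\alpha)\le3\alpha n .
$$
By Markov's inequality, the parameter lies in $\Theta(s_b,s_x)$ with probability at least $0.97$. Let $\mathbb P_u$ be the marginal law of $Y$, and let $\mathbb P_0$ be the law obtained when all $\xi_i\sim G_0$.

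**Divergence between the mixtures.** Generate $Y$ as in Lemma A.5, and reveal the instructions and all coins. Given the instructions, the coin sequences of different nodes are independent.

If $\xi_i\sim G$, the sequence of node $i$ has density $\sum_A\mathsf m_{|A|}(G)\prod_{l\in A}y_l$ with respect to the uniform law on $y\in\{\pm1\}^{N_i}$. Here $A$ ranges over subsets of $\{1,\dots,N_i\}$, and $\mathsf m_j$ denotes the $j$th moment. Under $G_0$ this density is at least $1/2$, because of the atom at zero. By Parseval's identity and Lemma A.6, the $\chi^2$ divergence for node $i$ is at most
$$
8\alpha^2\sum_{j>N}\binom{N_i}jh^{2j}\le8\alpha^24^{-N}\{(1+4h^2)^{N_i}-1\}.
$$
By Lemma A.5, the expectation of the term in braces is at most $e^{\min(C_4D,N)}-1\le C\min(1,D)e^N$. Kullback–Leibler divergence is bounded by $\chi^2$ divergence and adds over nodes. Data processing therefore gives
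$$
\mathrm{KL}(\mathbb P_u\,\|\,\mathbb P_0)\le Cn_*\epsilon^2(e/4)^N .
$$
Since $n_*\epsilon^2e^{-L}\le H$, this is an arbitrarily small multiple of $H$ when $C_5$ is large.

By Fano's inequality, every estimator has error at least $\Delta/2$ with average probability at least $0.9$. Removing the parameters outside $\Theta(s_b,s_x)$ costs at most $0.03$. Thus $\mathcal R_n\ge\Delta/2$. Combining this with the sampling term proves the theorem. $\square$

### A.3 Proof of Theorem 3.3

Constants in this proof may depend on $\nu$. Choose an integer $j>1/\nu$, so that $nD^j\to0$. Apply Lemma A.7 to trees with at most $2j$ vertices, with $\alpha=\epsilon/100$ and $\Delta=c_\nu\alpha$.

Let $\beta=\log\rho$ and $v_i=B_0'z_i\in\{\pm1\}^d$. Under the first hypothesis, $B=B_0$ and $x_i\sim G_{v_i}$ independently. Under the second, $B=(1+\Delta)B_0$ and $x_i\sim\tilde G_{v_i}$ independently. Each parameter lies in $\Theta(s_b,s_x)$ with probability at least $0.99$, and the two targets are at least $2\Delta$ apart. By Le Cam's two-point argument, it suffices to show that the total variation distance between the two laws of $Y$ tends to zero, uniformly in $\epsilon$.

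**Factorization over components.** We write the argument for the first hypothesis; the second is identical. Let
$$
W(x,y)=e^{x'y},\quad\bar G=\frac1n\sum_iG_{v_i},\quad\psi(x)=\int W(x,y)\,\bar G(dy),\quad\bar\psi=\int\psi\,d\bar G,
$$
and write $W_{il}=W(x_i,x_l)$. The conditional law of the network is
$$
\pi(Y\mid X)=\prod_{i<l}\frac{(\rho W_{il})^{Y_{il}}}{1+\rho W_{il}}.
$$
The kernel is positive definite, so $W(x,y)=\langle\varphi(x),\varphi(y)\rangle$ for a bounded map $\varphi$ from $\mathbb B$ into a Hilbert space. With $\Sigma=\sum_i\{\varphi(x_i)-\mathbb E\varphi(x_i)\}$,
$$
\sum_{i<l}\log(1+\rho W_{il})=\frac\rho2\sum_{i,l}W_{il}+O(D)=\frac\rho2\|\Sigma\|^2+D\sum_i\psi(x_i)-\frac{nD}2\bar\psi+O(D).
$$
Define
$$
\pi^*(Y,X)=e^{nD\bar\psi/2}\prod_{i<l}(\rho W_{il})^{Y_{il}}\prod_ie^{-D\psi(x_i)}.
$$
Then $\pi^*/\pi=\exp\{D\|\Sigma\|^2/(2n)+O(D)\}$. The variable $\|\Sigma\|/\sqrt n$ has bounded mean and is sub-Gaussian by the bounded differences inequality. Since $D\to0$, we get $\mathbb E|\pi^*/\pi-1|\to0$.

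The law of $Y$ is therefore within $o(1)$, in $\ell_1$, of $\mathbb E_X\pi^*(Y,X)$. This equals $e^{nD\bar\psi/2}$ times a product over the connected components of $Y$.

**Comparing the components.** The expected number of cycles is $O(D^3)$, and the expected number of subtrees with $j$ edges is $O(nD^j)$. Under both hypotheses, with probability tending to one, every component is thus a tree with at most $j$ vertices. Apart from a power of $\rho$, the factor of such a component $T$ is
$$
\int\prod_{il\in E(T)}W_{il}\ \exp\Big\{-D\sum_{i\in T}\psi(x_i)\Big\}\prod_{i\in T}G_{v_i}(dx_i),
$$
which is bounded away from zero.

Expand the exponential to order $j-1$, with remainder $O(D^j)$. Each factor $\psi(x_i)$ attaches a leaf to $i$, whose label is averaged over $v_1,\dots,v_n$. The expansion is thus a linear combination of densities of trees with at most $2j$ vertices, and it is the same under both hypotheses. The number $\bar\psi$ is also the same. On these forests, the ratio of the two products is $\{1+O(D^j)\}^n=1+o(1)$ uniformly. This proves the claim. $\square$

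### A.4 Proof of Corollary 3.4

Suppose $D\gtrsim1$. Then $\sqrt{H/m}\lesssim n^{-\nu/2}$, and either $\epsilon\le n^{-\nu/4}$ or $L\gtrsim\log n$. The first entry of the minimum in Theorem 3.2 is therefore the smaller one. Parts 1 and 2 follow from Theorems 3.1 and 3.2.

In part 3 we have $\sqrt{H/m}\le(\log n)^{-1/2}$. Theorems 3.2 and 3.3 give the two terms of the lower bound, and $k_L\ge1$ gives the upper bound.

For part 4, suppose $\liminf\log D/\log n\ge0$. Then $L\asymp\log n$, and $\log(eL/D)=o(\log n)$ whenever $D<L$. Hence $k_L\to\infty$, and Theorem 3.1 gives consistency. Otherwise $D$ decays polynomially along a subsequence, and Theorem 3.3 applies. $\square$

### A.5 Additional lemmas

**Lemma A.1 (Consequences of the design).** *Suppose Assumption 1 holds and $\epsilon_0$ is small.*

*(i) The set $\bar\Theta$ splits into at most $e^{CH}$ classes, within each of which $\beta$, $\Omega$ and every $f_i$ vary by at most $n^{-2}$.*

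*(ii) For $V,u$ as in Assumption 1 and $|S|\le2\epsilon_0n$, we have $\sum_{i\in V\setminus S}(\bar z_i'u)^2\ge cn\|u\|^2$.*

*(iii) For two members of $\bar\Theta$ with $\Delta=\|\Omega^a-\Omega^b\|_F$,*
$$
\sum_{V_1\times V_2}|\bar P_{ij}^a-\bar P_{ij}^b|\ge cm\Delta,\qquad\sum_{V_1\times V_2}(\bar P_{ij}^a-\bar P_{ij}^b)^2\le C\rho^2n^2\Delta^2.
$$

*Proof.* Assumption 1 and $\|f_i\|\le R$ give $\|B\|_F\le C$. Assumption 1 also gives $|\bar z_i'u|\le C\sqrt n\|u\|$ for sparse $u$. For (i), fix the support of $B$ and discretize $(\beta,B)$ to accuracy $n^{-3}$.

For (ii), Cauchy–Schwarz gives $n^{-1}\sum_{V\setminus S}|\bar z_i'u|\ge(K^{-1}-\sqrt{2\epsilon_0K})\|u\|$, and a second application gives the claim.

For (iii), put $U=\Omega^a-\Omega^b$, so that $|\bar P_{ij}^a-\bar P_{ij}^b|\asymp\rho|\bar z_i'U\bar z_j|$. Applying Assumption 1 first in $i$ and then in $j$ gives
$$
\sum|\bar z_i'U\bar z_j|\ge n^2\|U\|_{\rm op}/K^2,\qquad\sum(\bar z_i'U\bar z_j)^2\le K^2n^2\|U\|_F^2.
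$$
Finally, $U$ has rank at most $2d+1$. $\square$

**Lemma A.2 (Pilot and profiles).** *For $\theta\in\bar\Theta$, with probability at least $1-e^{-2H}$ there is an orthogonal $O$ such that $(\beta,BO,XO)\in\Theta_0$. For every $\theta\in\Theta_0$, the function $M_\theta-M_{\theta^0}$ has supremum norm and Lipschitz constant at most $C\zeta$ on $\mathbb B$, and*
$$
c\|x-y\|\le\|M_\theta(x)-M_\theta(y)\|\le C\|x-y\|\qquad(x,y\in\mathbb B).
$$
*The same bounds hold when $V_4$ replaces $V_3$ in the definition of $M_\theta$.*

*Proof.* Let $P$ be the true probability vector on $V_0$, and let $P^1$ be a point of the pilot net within $r_0$ of it. Suppose another net point $P^2$, at distance $u\ge4r_0$ from $P^1$, is at least as close to $Y$ as $P^1$ is. Then $\langle Y-P,P^2-P^1\rangle\ge u^2/4$. By Bernstein's inequality, this has probability at most $e^{-cu^2/\rho}$. Note that $r_0^2/\rho=C_0^2m\zeta^2$.

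If $\zeta^2=\epsilon_0$, two parameters in one class of Lemma A.1(i) have probability vectors within $C\rho n\zeta<r_0$. The net then has at most $e^{CH}$ points, and a union bound applies because $H=o(m)$.

If $\zeta^2=1/D$, consider the log-odds matrices $\eta=\beta\mathbf 1\mathbf 1'+XX'$ on $V_0\times V_0$. Their differences have rank at most $2d+1$, and the diagonal of a difference has norm at most $C\sqrt n\le Cn\zeta$. The $n\times n$ matrices of rank at most $q$ and unit Frobenius norm have a $v$-net of size at most $(9/v)^{(2n+1)q}$ (Candès and Plan, 2011, Lemma 3.1). Hence at most $(Cj)^{Cn}$ net points lie within $jr_0$ of $P^1$. For large $C_0$, the union bound is
$$
\sum_{j\ge4}(Cj)^{Cn}e^{-cC_0^2j^2n}\le e^{-n}.
$$
In both cases, $\|\eta-\eta^0\|_F\le Cn\zeta$ with the stated probability.

Restrict $X$ and $X^0$ to $V_0$, and let $\Pi$ project onto the orthogonal complement of their columns. On the nodes matched under both parameters, any vector $\mathbf 1-Xv-X^0v^0$ has entries $\bar z_i'u$ for a sparse $u$ with first coordinate $1$. Lemma A.1(ii) gives $\|\Pi\mathbf 1\|^2\ge cn$. Since
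$$
\Pi(\eta-\eta^0)\Pi=(\beta-\beta^0)\Pi\mathbf 1\mathbf 1'\Pi,
$$
we obtain $|\beta-\beta^0|\le C\zeta$, and then $\|XX'-X^0X^{0\prime}\|_F\le Cn\zeta$.

Lemma A.1(ii) also gives $\sum_{j\in V}g_jg_j'\succeq cnI_d$ for $V=V_3,V_4$. The first claim now follows from Lemma 5.4 of Tu et al. (2016):
$$
\min_O\|XO-X^0\|_F^2\le\frac{\|XX'-X^0X^{0\prime}\|_F^2}{2(\sqrt2-1)\lambda_{\min}(X^{0\prime}X^0)}.
$$

The Jacobian of $M_\theta$ is $D^{-1}\sum_{j\in V_3}\dot\sigma(\beta+x'x_j)g_jx_j'$, where $\dot\sigma$ is the derivative of $\sigma$. On $\Theta_0$, the function and its Jacobian are within $C\zeta$ of those for $\theta^0$. The Jacobian for $\theta^0$ lies between $cI_d$ and $CI_d$. Since $\zeta\le\sqrt{\epsilon_0}$ is small, integration along the segment from $y$ to $x$ gives the last claim. $\square$

Let $\kappa(y)=\prod_{l\le d}\sin(y_l)/y_l$ be the characteristic function of the uniform law on $[-1,1]^d$. It satisfies
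$$
\kappa(y)\ge1-\|y\|^2/6,\qquad\|y\|\,|\kappa(y)|\le\sqrt d,\qquad c_\kappa:=1-\sup_{\|y\|\ge1/2}|\kappa(y)|>0. \tag{A.4}
$$

**Lemma A.3 (Weights).** *Let $\theta\in\Theta_0$ be the true parameter, let $\theta^a$ be any candidate, and put $w=w_i^a$ and $u=\|M_\theta(x_i)-\mu_i^a\|$.*

*(a) We have $|\mathbb Ew|\le2$, $\ u|\mathbb Ew|\le C/k$ and $\|uw\|_{\psi_2}\le C\Lambda h$.*

*(b) Suppose $k>1$. If $ku\le2$, then $\mathbb Ew\ge1-(ku)^2/6-c_\kappa/8$. If $ku\ge1/2$, then $\mathbb Ew\le1-7c_\kappa/8$.*

*Proof.* We always have $u\le C$ and $\ell\le\log n$. If $k=1$, then $h>1$ and (a) is immediate. Let $k>1$, and put $y=M_\theta(x_i)-\mu_i^a$. By Lemma A.2,
$$
cu-C\zeta\le\|x_i-f_i^a\|\le C(u+\zeta). \tag{A.5}
$$

By independence, the expectation of the product in (3) is obtained by replacing $Y_{ij}$ with $P_{ij}$. For real $v$, the derivative of $\log(1+\iota v)-\iota v$ has modulus at most $|v|$. The expected product is therefore $\exp(\iota\omega'y+E)$, where
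$$
|E|\le C\rho\sum_{j\in V_3}\phi_j^2|P_{ij}-q_{ij}|\le Ck^2(u+\zeta)/n.
$$
Averaging over $\omega$ gives
$$
|\mathbb E\tilde w-\kappa(ky)|\le\exp\{Ck^2(u+\zeta)/n\}-1. \tag{A.6}
$$

*Case $D<\ell$.* Here $D\le k\le\ell$ and $k\log(1+Ck/D)\le C\ell$. Let $N$ be the number of neighbors of $i$ in $V_3$. Since $|\tilde w|\le(1+Ck/D)^N$, the event $|\tilde w|>\Lambda$ forces $N>cC_2k$. Hence
$$
\mathbb E|\tilde w-w|\le2^{-cC_2k}\,\mathbb E\{2(1+Ck/D)\}^N\le2^{-cC_2k}e^{Ck},
$$
where $c$ and $C$ do not depend on $C_2$. For large $C_2$, this and (A.6) give $|\mathbb Ew-\kappa(ky)|\le c_\kappa/(8k)$. All claims follow from (A.4), $u\le C$ and $h>1$.

*Case $D\ge\ell$.* Jensen's inequality gives
$$
\mathbb E\tilde w^2\le\sup_\omega\prod_j(1+P_{ij}\phi_j^2)\le e^{Ck^2/D}=e^{C\ell}.
$$
For large $C_2$, truncation at $\Lambda$ thus changes the mean by at most $e^{-\ell}$.

The indicator $I=I_i^a$ is independent of $\tilde w$. By (A.5) and Lemma A.2 for $V_4$, the mean of the statistic in $I$ has norm between $cu-C\zeta$ and $C(u+\zeta)$. Recall that $\zeta\le D^{-1/2}$. For a large constant $C_6$, Bernstein's inequality gives
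$$
\mathbb P(I=0)\le2de^{-c\ell}\ \text{ if }ku\le2,\qquad\mathbb P(I=1)\le2de^{-cDu^2}\ \text{ if }u>C_6h. \tag{A.7}
$$

If $u\le C_6h$, the right side of (A.6) is $O(\ell^{3/2}/\sqrt n)$. Hence
$$
\mathbb Ew=\mathbb P(I=1)\{\kappa(ky)+O(1/\ell)\}.
$$
The claims follow from (A.4), (A.7), $h/\ell=1/k$ and $\ell\ge\ell_0$.

If $u>C_6h$, with $C_6$ large relative to $C_2$, then
$$
|\mathbb Ew|\le2d\Lambda e^{-cDu^2}\le e^{-\ell-cDu^2/2}.
$$
This gives (b) and $u|\mathbb Ew|\le Ce^{-\ell}/\sqrt D\le C/k$. Finally, $|uw|\le\Lambda uI$ and (A.7) give the sub-Gaussian bound. $\square$

**Lemma A.4 (Bilinear forms).** *Let $\xi,\eta$ be vectors of length at most $n$ whose entries are jointly independent, with $\|\xi_i\|_{\psi_2}\le A_1$ and $|\eta_j|\le A_2$. For a fixed matrix $U$, with probability at least $1-4e^{-t}$,*
$$
|\xi'U\eta-\mathbb E\xi'U\eta|\le CA_1A_2\sqrt{nt}\,\|U\|_F.
$$

*Proof.* Write the difference as $(\xi-\mathbb E\xi)'U\eta+(\mathbb E\xi)'U(\eta-\mathbb E\eta)$. Apply the sub-Gaussian Hoeffding inequality to each term, conditioning on $\eta$ in the first. $\square$

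The next construction is a form of Bernoulli factory (Keane and O'Brien, 1994). Acharya et al. (2022) obtain independence across nodes in their lower bound by a different reduction, from directed graphs.

**Lemma A.5 (Coin representation).** *Suppose $|z_{ij}|\le1$. There are constants $r\in(0,1)$ and $C_4$ such that the network with $\beta=\log\rho$ and $x_i=B_0'z_i+r\xi_ie_1$, $\xi_i\in[-1,1]$, can be generated as follows.*

1. *Draw instructions whose law does not depend on $\xi$. They specify counts $N_i$ with $\mathbb E(1+y)^{N_i}\le e^{C_4Dy}$ for $0\le y\le1$.*
2. *Each node $i$ tosses $N_i$ independent $\pm1$ coins with mean $\xi_i$.*
3. *Produce $Y$ from the instructions and coins by a randomized rule that does not depend on $\xi$.*

*Proof.* The log-odds of pair $ij$ differ from their value at $\xi=0$ by $r(\xi_iz_{j1}+\xi_jz_{i1})+r^2\xi_i\xi_j$. For complex $|\xi_i|,|\xi_j|\le4$ and small $r$, this has modulus at most $24r\le1$. In that region $\sigma$ is analytic with derivative $O(\rho)$. Cauchy's estimate gives
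$$
P_{ij}=\sum_{a,b\ge0}c_{ab}\,\xi_i^a\xi_j^b,\qquad|c_{ab}|\le Cr\rho\,4^{-a-b}\quad\text{for }(a,b)\ne(0,0),
$$
with real coefficients that depend on the pair. For small $r$, the sum $\lambda=\sum_{(a,b)\ne(0,0)}|c_{ab}|$ is at most $\min(c_{00},1-c_{00})$.

Independently for each pair, draw one of the following instructions.

- With probability $c_{00}-\lambda$, set $Y_{ij}=1$.
- With probability $1-c_{00}-\lambda$, set $Y_{ij}=0$.
- For $(a,b)\ne(0,0)$, with probability $2|c_{ab}|$, let $F$ be the product of $a$ fresh coins of node $i$ and $b$ fresh coins of node $j$. Set $Y_{ij}=\{1+\mathrm{sign}(c_{ab})F\}/2$.

Given $\xi$, the edges are independent with means $P_{ij}$. Since $(1+y)^a-1\le2^ay$, each pair contributes a factor of at most $1+C\rho y$ to $\mathbb E(1+y)^{N_i}$. $\square$

Moment matching by duality is a standard device (Lepski et al., 1999; Cai and Low, 2011). We need a family of shifted atoms that share one reference law.

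**Lemma A.6 (Moving an atom).** *Let $\alpha\in(0,1/2)$, $h>0$, $N\ge2$ and $k=N/h$. There are probability measures $G_t$, $t\in\mathbb R$, on $[-h,h]$ such that*
$$
G_0(\{0\})\ge1-\alpha,\qquad G_t(\{t\})\ge1-2\alpha-2k^2t^2/\alpha.
$$
*Moreover, $\mathsf m_j(G_t)=\mathsf m_j(G_0)$ for $j\le N$, and $|\mathsf m_j(G_t)-\mathsf m_j(G_0)|\le2\alpha h^j$ for $j>N$.*

*Proof.* V. Markov's coefficient inequality states that $|F^{(j)}(0)|\le(N/h)^j\max_{[-h,h]}|F|$ for polynomials $F$ of degree at most $N$ (see Timan, 1963). By the Hahn–Banach and Riesz theorems, there are signed measures $\lambda_j$ on $[-h,h]$, of total variation at most $1$, such that $F^{(j)}(0)=k^j\int F\,d\lambda_j$ for these polynomials. Since $\sum_{j\ge2}1/j!<1$, there is a probability measure $Q\ge\sum_{j=2}^N|\lambda_j|/j!$ on $[-h,h]$.

For $0<|t|\le1/k$, let $\bar t=\min\{1/k,\ \alpha/(k^2|t|)\}$, and let $\pi_t$ be the centered law on the two points $t$ and $-\mathrm{sign}(t)\bar t$. For all other $t$, let $\pi_t=\delta_0$. In every case $\pi_t$ is supported on $[-1/k,1/k]$ and has variance at most $\alpha/k^2$. Thus $|k^j\mathsf m_j(\pi_t)|\le\alpha$ for $j\ge2$. Also $1-\pi_t(\{t\})\le k|t|+k^2t^2/\alpha$. Define
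$$
G_t=(1-\alpha)\pi_t+\alpha Q-(1-\alpha)\sum_{j=2}^N\frac{k^j\mathsf m_j(\pi_t)}{j!}\,\lambda_j .
$$
The last term is dominated in absolute value by $\alpha Q$, so $G_t\ge(1-\alpha)\pi_t$. Together with $2k|t|\le\alpha+k^2t^2/\alpha$, this gives the bounds on the atoms.

For $F$ of degree at most $N$, Taylor's formula gives
$$
\int F\,dG_t=(1-\alpha)F(0)+\alpha\int F\,dQ.
$$
Hence $G_t$ has total mass one and the first $N$ moments agree. For $j>N$, the first and last terms of $G_t$ each contribute at most $\alpha h^j$ to the difference of moments. $\square$

Consider a tree $T$ whose vertices $i$ carry labels $v(i)\in\{\pm1\}^d$. Its *density* under a family of laws $(G_v)$ on $\mathbb B$ is
$$
\int\prod_{il\in E(T)}e^{x_i'x_l}\prod_{i\in T}G_{v(i)}(dx_i).
$$

**Lemma A.7 (Matching tree densities).** *For each integer $N$ there is $c_N\in(0,1)$ with the following property. For every $\alpha\in(0,1)$, with $\Delta=c_N\alpha$, there are laws $G_v\ge(1-\alpha)\delta_v$ and $\tilde G_v\ge(1-\alpha)\delta_{(1+\Delta)v}$ on $\mathbb B$ under which all labeled trees with at most $N$ vertices have the same densities.*

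*Proof.* Let $Q$ be uniform on $\mathbb B$. Consider tuples $\lambda=(\lambda_v)$ of signed measures of mass zero on $\mathbb B$, with norm
$$
\|\lambda\|=\max_v\sup\Big\{\int F\,d\lambda_v:\ \mathrm{Lip}(F)\le1\Big\}.
$$
Let $\mathcal E$ be the completion. The subspace $\mathcal E_b$ of tuples with bounded densities with respect to $Q$ is dense in $\mathcal E$.

For each labeled tree with at most $N$ vertices and each subset $A$ of its vertices, form the tree integral with the measure $Q-\delta_{v(i)}+\lambda_{v(i)}$ at $i\in A$ and the measure $\delta_{v(i)}$ at $i\notin A$. Collect these finitely many numbers into a vector $\Psi(\lambda)$. The integrands have bounded mixed derivatives, so $\Psi$ extends to a continuous polynomial map on $\mathcal E$.

The map $\Psi$ does not depend on $\alpha$. By multilinearity, for every $\alpha$ its value determines the tree densities of the family
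$$
\delta_v+\alpha(Q-\delta_v+\lambda_v). \tag{A.8}
$$

Let $q$ be the maximal rank of the derivative of $\Psi$. This rank is attained on an open set, and hence at some $\lambda^1\in\mathcal E_b$. A minor that is nonzero at $\lambda^1$ is a nonzero polynomial in $s$ along the line $s\lambda^1$. The rank is therefore also attained at some $\lambda^*=s\lambda^1$ whose densities are bounded by $1/2$.

By density of $\mathcal E_b$, we can choose a $q$-dimensional subspace $\mathcal F\subset\mathcal E_b$ and $q$ coordinates $\Psi_1$ of $\Psi$ such that the derivative of $\Psi_1$ at $\lambda^*$ is invertible on $\mathcal F$. The implicit function theorem gives $s_0\in(0,1)$ and a smooth map $\chi$ from $\{\|\lambda\|\le s_0\}$ to $\mathcal F$ such that $\chi(0)=0$ and $\Psi_1(\lambda^*+\lambda+\chi(\lambda))$ is constant.

Shrink $s_0$ so that the densities of $\chi(\lambda)$ are bounded by $1/2$ and the derivative of $\Psi_1$ keeps rank $q$ at these points. Since $q$ is maximal, the derivatives of the other coordinates are there linear combinations of those of $\Psi_1$. By the chain rule, those coordinates are constant as well. Thus
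$$
\Psi(\lambda^*+\lambda+\chi(\lambda))=\Psi(\lambda^*)\qquad\text{whenever }\|\lambda\|\le s_0.
$$

Take $c_N=s_0/\sqrt d$ and $\lambda_v=\alpha^{-1}(1-\alpha)(\delta_{(1+\Delta)v}-\delta_v)$, so that $\|\lambda\|\le s_0$. Evaluating (A.8) at $\lambda^*$ and at $\lambda^*+\lambda+\chi(\lambda)$ gives
$$
G_v=(1-\alpha)\delta_v+\alpha(Q+\lambda_v^*),\qquad\tilde G_v=(1-\alpha)\delta_{(1+\Delta)v}+\alpha\{Q+\lambda_v^*+\chi_v(\lambda)\}.
$$
Both are probability measures, and their tree densities agree. $\square$
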